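# Learning Non-Potential Polymatrix Games from Steady-State Snapshots

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether a polymatrix game can be learned from independent samples of the stationary distribution of its logit dynamics. Without a potential, the dynamics is irreversible and this distribution has no known closed form. With two actions, this is the inverse problem for the steady state of the asymmetric kinetic Ising model. We prove that on almost every graph, almost every game is determined by its stationary distribution, for any number of actions and any strength of interaction. For two actions and $p\ge2$ fully connected players, almost every game is determined up to finitely many alternatives exactly when $p\ge5$. We then consider weak, non-cancelling couplings of size $\beta$ on an unknown $d$-regular graph with $d\ge3$ and girth at least five. A bias-corrected logistic regression estimates every coupling within $\varepsilon$, in polynomial time, from $O(\log p/(d\beta^2\varepsilon^2))$ samples. We also prove a matching lower bound.

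## 1 Introduction and Related Work

**Motivation.** In logit dynamics (Blume, 1993), players repeatedly revise their actions by noisy best response. An observer often sees only the state of such a system at one moment, as in a survey of many separate communities. In a potential game, these snapshots follow a Gibbs distribution, and structural estimation relies on that formula (Mele, 2017). A potential, however, requires every influence to be reciprocated with equal strength. Followers do not affect leaders as leaders affect followers. The same asymmetry arises in gene networks, where measuring a cell destroys it. *Our question is whether unequal influences can be recovered from snapshots alone, and at what cost in samples and time.*

**Related Work.** For potential games the problem is that of learning a pairwise Markov random field, for which efficient methods are known (Bresler, 2015; Klivans and Meka, 2017). Methods that learn from the dynamics, such as that of Gaitonde et al. (2025), need trajectories.

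The asymmetric problem was raised by Dettmer et al. (2016), and is discussed as a direction for research by Nguyen et al. (2017). Dettmer et al. noted that counting parameters requires five players. They argued from a mean-field expansion and simulations that three-point correlations suffice, and fitted these by nonconvex search with random restarts. Dettmer and Berg (2018) proposed another estimator, and also considered the case of a known undirected graph. They assume that its maximizer is unique. We know of no earlier identifiability theorem or finite-sample guarantee for this model.

More is known for linear processes with continuous states. Dettling et al. (2023) study Gaussian Lyapunov models, and Recke and Hansen (2026) study non-Gaussian ones. We borrow from Dettling et al. the device of proving generic identifiability by checking a rank at one parameter value. Estimating a process from its stationarity equations is an older idea (Baddeley, 2000). Bairey et al. (2020) use it, through a linear system, for open quantum systems.

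**Our Contributions.** We start from the approach of Ghoshal and Honorio (2017), who learn polymatrix games from noisy observations of Nash equilibria. They fit a logistic regression for each player, although the data do not follow a logistic model. They control the error through the expected gradient $\nu$ of the loss at the true payoffs, and their bound has a floor proportional to the size of $\nu$. In a steady state, $\nu$ does not vanish, but it is antisymmetric. We use this to remove the bias, and use the corresponding higher-order equations to prove identifiability.

We answer the identifiability question for almost all graphs (Theorem 1), and for two-population games with an unknown graph (Theorem 2). We show that the five-player count is sharp for identification up to finitely many alternatives (Theorem 3). For weakly coupled sparse games, we determine the minimax sample complexity and attain it in polynomial time (Theorems 4 and 5).

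Two questions are not resolved here. On the complete graph we obtain uniqueness only after a second, subsidized population is observed. At strong coupling we obtain consistency, but no polynomial bound on the number of samples.

## 2 Notation and Problem Formulation

**Polymatrix games.** There are $p$ players, each with $m\ge2$ actions. For an undirected graph $G$ on $[p]$, let $N_G(i)$ be the set of neighbors of $i$, and let $N_G[i]=N_G(i)\cup\{i\}$. A *game on $G$* has payoffs
$$u^i(a,x_{-i})=\theta^{i,0}(a)+\sum_{j\in N_G(i)}\theta^{i,j}(a,x_j).$$
The matrices $\theta^{i,j}$ and $\theta^{j,i}$ are unrelated, and may vanish. These games form a Euclidean space $\Theta(G)$, and "almost every" refers to Lebesgue measure. A game is *reciprocal* if $\theta^{i,j}(a,b)=\theta^{j,i}(b,a)$ throughout. Reciprocal games have a potential.

**Observation model.** Each player $i$ revises at rate one, choosing action $a$ with probability $\sigma^i(a|x)\propto\exp u^i(a,x_{-i})$. This chain has generator
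$$L_\sigma\varphi(x)=\sum_i\Big(\sum_a\sigma^i(a|x)\varphi(a,x_{-i})-\varphi(x)\Big).$$
Its unique stationary distribution $\pi_\theta$, the *steady state*, is positive and is real analytic in $\theta$. It is characterized by
$$\mathbb E[L_\sigma\varphi]=0\quad\text{for all }\varphi.\tag{1}$$
In a reciprocal game, $\pi_\theta$ is a Gibbs distribution whose conditionals are the $\sigma^i$. In general this fails.

We observe $n$ independent samples from $\pi_\theta$, and write $\hat{\mathbb E}$ for empirical averages. Two games are *equivalent* if they have the same $\sigma$. They then have the same gains from deviation, and the same Nash equilibria. The goal is to recover the game up to equivalence.

**Two actions.** For $m=2$ we take $x\in\{-1,1\}^p$. Every game is equivalent to exactly one with $u^i(x)=x_i(h_i+\sum_{j\ne i}J_{ij}x_j)$, and we identify it with $(h,J)$. Put
$$f_i(x)=\tanh\Big(h_i+\sum_jJ_{ij}x_j\Big),\qquad \partial_i\varphi=\tfrac12\big(\varphi|_{x_i=1}-\varphi|_{x_i=-1}\big).$$
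Then $\sigma^i(x_i|x)=(1+x_if_i)/2$ and $L\varphi=\sum_i(f_i-x_i)\partial_i\varphi$. We write $\mu_i=\mathbb Ex_i$, $C_{ij}=\operatorname{Cov}(x_i,x_j)$, $v_i=C_{ii}$ and $x^S=\prod_{i\in S}x_i$. The norm $\|D\|_\infty$ of a matrix is its largest absolute entry.

## 3 Method

**Corrected logistic regression.** For two actions, the logistic loss $-\log\sigma^i(x_i|x)$ has derivative $f_i-x_i$ in $h_i$, and $x_j(f_i-x_i)$ in $J_{ij}$. Let $\nu_{ij}=\mathbb E[x_j(f_i-x_i)]$ be the expected gradient at the true game. Taking $\varphi=x_i$ and $\varphi=x_ix_j$ in (1) gives
$$\mathbb E[f_i-x_i]=0,\qquad \nu_{ij}+\nu_{ji}=0\quad(i\ne j).\tag{2}$$
These are the first two moment equations of Dettmer et al. (2016). They say that the symmetrized gradient is unbiased. We use it on pairs of *nonadjacent* players with a common neighbor $i$. Three neighbors of $i$ give three equations for the three influences of $i$ on them.

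The method takes bounds $\beta$ and $\gamma$ on the couplings. These, the batch sizes and the number $T$ of rounds are specified in Section 4.

From a first batch, compute $\hat\mu$, $\hat C$ and $\hat v$, and put $y_i=x_i-\hat\mu_i$. Let $\hat G$ join distinct $i,j$ when $|\hat C_{ij}|\ge\gamma\beta/20$. Stop if some degree $d_i$ in $\hat G$ is below three. For each $i$ and each neighbor $j$, fix a set $\mathcal P_{ji}$ of $q_i=\lfloor(d_i-1)/2\rfloor$ disjoint pairs among the other neighbors of $i$. Start with $J'=0$, and repeat the following for $t=1,\dots,T$.

1. On a fresh batch, choose each $h_i'\in[-2,2]$ to minimize the logistic loss of player $i$, with $J'$ fixed. Let $r_i=f_i'-x_i$ be the residual of $(h',J')$.
2. On another fresh batch, compute the symmetrized gradients $R_{jk}=\hat{\mathbb E}[y_kr_j+y_jr_k]$.
3. For each ordered adjacent pair, replace $J'_{ji}$ by the projection of $J'_{ji}-\Delta_{ji}$ onto $[-\beta,\beta]$, where
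$$\Delta_{ji}=\frac1{q_i\hat v_j}\sum_{\{k,l\}\in\mathcal P_{ji}}\frac{\hat C_{il}R_{jk}+\hat C_{ik}R_{jl}-\hat C_{ij}R_{kl}}{2\hat C_{ik}\hat C_{il}}.\tag{3}$$

Finally, run step 1 once more and output $(\hat h,\hat J)=(h',J')$.

**Least squares.** For any $m$ and any strength of interaction, suppose that the game is on a known graph $H$. Let $\Phi$ consist of the indicators of all action profiles on each set $N_H[k]$. Treat the responses as unknown tables $\tilde\sigma^i(a|x_{N_H(i)})$ that sum to one over $a$, and minimize
$$\sum_{\varphi\in\Phi}\big(\hat{\mathbb E}L_{\tilde\sigma}\varphi\big)^2.\tag{4}$$
This is a linear least squares problem. Its population matrix $M_\theta$ acts on tables $g^i(a|x_{N_H(i)})$ that sum to zero over $a$:
$$(M_\theta g)(\varphi)=\sum_i\mathbb E\sum_ag^i(a|x)\varphi(a,x_{-i}),\qquad\varphi\in\Phi.$$
For two actions we write $g^i(a|x)=a\,g_i(x)/2$, and the right side becomes $\sum_i\mathbb E[g_i\partial_i\varphi]$.

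## 4 Sufficient Conditions

We first give conditions under which the steady state determines the game, and then bound the number of samples. The lemmas are proved in Appendix A.

Although $\pi_\theta$ is unknown in general, it is enough to check the rank of $M_\theta$ at one game. At a reciprocal game the check is algebraic.

**Lemma 1 (Rank criterion).**

(i) *Suppose $M_\theta$ is injective at one point of a linear subspace of $\Theta(H)$. Then it is injective at almost every $\theta$ in that subspace. For each such $\theta$, every game on $H$ with steady state $\pi_\theta$ is equivalent to $\theta$.*

(ii) *Let $\theta$ be reciprocal, and put $\omega_i(x)=g^i(x_i|x)/\sigma^i(x_i|x)$. For every function $\varphi$,*
$$\mathbb E\sum_ag^i(a|x)\varphi(a,x_{-i})=\mathbb E[\omega_i\varphi].\tag{5}$$
*If $M_\theta g=0$, then $\sum_i\omega_i\equiv0$. For two actions, $\omega_i=(x_i-f_i)g_i/(1-f_i^2)$.*

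For two actions, we also need reciprocal games whose residuals satisfy no affine relation. Call a graph *separated* if its $p$ neighborhoods and the empty set are pairwise at Hamming distance at least three.

**Lemma 2 (Affine relations among residuals).** *Suppose either that (a) $G_0=H$ is complete and $p\ge5$, or that (b) $H$ is triangle-free and $G_0\subseteq H$ is separated. Then there is a reciprocal two-action game on $G_0$ with the following property. If each $\alpha_i$ is an affine function of $x_{N_H(i)}$ and $\sum_i\alpha_i(x_i-f_i)\equiv0$, then every $\alpha_i$ vanishes.*

We can now prove the main identifiability result. Its hypothesis is a version of the cover-free property of superimposed codes (Kautz and Singleton, 1964).

**Theorem 1.** *Let $m\ge2$, and let $G\subseteq H$ be graphs on $p\ge3$ players such that*
$$N_G(i)\not\subseteq N_H[j]\cup N_H[k]\qquad\text{for all }i\text{ and all }j,k\ne i.\tag{6}$$
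*For almost every $\theta\in\Theta(G)$, the matrix $M_\theta$ is injective, and every game on $H$ with steady state $\pi_\theta$ is equivalent to $\theta$.*

*Proof.* By Lemma 1, it suffices to prove injectivity at the reciprocal game with $\theta^{i,0}=0$ and $\theta^{i,j}(a,b)=\mathbf 1[a=b]$ on the edges of $G$. Suppose $M_\theta g=0$, so that $\sum_i\omega_i\equiv0$.

Fix $i$, write $N=N_G(i)$, and fix all actions outside $N\cup\{i\}$. Let $P_a(x_N)$ be the value of $\omega_i$ when $x_i=a$. Since $\omega_i=-\sum_{j\ne i}\omega_j$, the function $P_a$ is a sum over $j\ne i$ of functions that depend only on the coordinates in $S_j=N\cap N_H[j]$.

Put $w_a(b)=\exp\mathbf 1[a=b]$. The constraint $\sum_ag^i(a|x)=0$ reads
$$\sum_aP_a(x_N)\prod_{l\in N}w_a(x_l)=0.\tag{7}$$
The vectors $w_1,\dots,w_m$ are linearly independent. Hence the products $\prod_{l\in N}w_{c_l}(x_l)$, indexed by words $c\in[m]^N$, form a basis of the functions of $x_N$. In this basis, the $a$-th term of (7) involves only words that equal $a$ everywhere outside some $S_j$.

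If one word occurred in the terms of two different actions, we would have $N\subseteq S_j\cup S_k$ for some $j,k\ne i$. This contradicts (6). So every term of (7) vanishes. Thus $P_a=0$ for all $a$, and $g^i=0$. ∎

**Remark 1.** With $H=G$, condition (6) holds for almost all graphs. Indeed, let edges be present independently with probability $q$. For fixed $i,j,k$, each other vertex witnesses (6) independently, with probability at least $q(1-q)^2$. By a union bound, (6) holds with probability tending to one whenever $q(1-q)^2\ge4\log p/p$. It also holds for every graph of girth at least five and minimum degree at least three, since then $|N_G(i)\cap N_G[j]|\le1$.

**Remark 2.** Let $H$ have maximum degree $d$, and let $\hat\kappa$ be the smallest singular value of the empirical version of $M_\theta$. We have $|L_\sigma\varphi|\le d+1$ for $\varphi\in\Phi$. By (1) and Hoeffding's inequality, with probability at least $1-\delta$, the minimizer of (4) satisfies
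$$\|\hat\sigma-\sigma\|_2\le\frac{d+1}{\hat\kappa}\sqrt{\frac{2|\Phi|\log(2|\Phi|/\delta)}{n}},\qquad|\Phi|\le pm^{d+1}.$$
The bound can be computed from the data. It tends to zero as $n\to\infty$ whenever $M_\theta$ is injective.

The next theorem covers two situations that Theorem 1 does not. In part (i), $H$ may be complete bipartite. The learner then knows only which of two populations each player belongs to, and the graph is identified along with the payoffs. Part (ii) allows one-way influences.

**Theorem 2.** *Let $m=2$. In each of the following spaces, almost every game is the only game on $H$ with its steady state.*

(i) *The space $\Theta(G)$, where $H$ is triangle-free and $G\subseteq H$ has a separated spanning subgraph.*

(ii) *Any subspace of $\Theta(H)$ obtained by setting at most one of $J_{ij},J_{ji}$ to zero on each edge, where $H$ has girth at least five and minimum degree at least three.*

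*Proof.* In both parts $H$ is triangle-free. Suppose $M_\theta g=0$ at a reciprocal game, and put $\alpha_i=g_i/(1-f_i^2)$. By Lemma 1, $\sum_i\alpha_i(x_i-f_i)\equiv0$.

Let $S\subseteq N_H(i)$ have at least two elements. No $N_H[j]$ with $j\ne i$ contains $S\cup\{i\}$, as this would create a triangle. So the monomial $x_ix^S$ occurs only in the $i$-th term, and the coefficient of $x^S$ in $\alpha_i$ is zero. Thus each $\alpha_i$ is affine. Part (i) now follows from Lemmas 2(b) and 1(i).

For (ii), let $J^1$ have entry one on every permitted coupling, and put $Q=(J^1+(J^1)^\top)/2$. Consider the games $(0,\tau J^1)$ as $\tau\to0$. Their steady states are uniform up to $O(\tau)$, and (1) gives $|S|\,\mathbb Ex^S=\sum_{i\in S}\mathbb E[x^{S\setminus\{i\}}f_i]$. Hence, for nonempty $S$, the ratio $\tau^{-1}\mathbb Ex^S$ tends to $Q_{ik}>0$ if $S$ is an edge $\{i,k\}$, and to zero otherwise.

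Suppose all these games have a unit kernel vector, and let $g\ne0$ be a limit point of these vectors. The first part of the proof, applied at $\tau=0$, shows that each $g_j$ is affine. It has no constant term, because $\sum_jx_jg_j\equiv0$. Write $g_j=\sum_lB_{jl}x_l$.

For distinct $j,k\in N_H(i)$, take the kernel equation for $\varphi=x_jx_k$, divide by $\tau$, and pass to the limit. Since $j,k$ are nonadjacent and $i$ is their only common neighbor, this gives $B_{ji}Q_{ik}+B_{ki}Q_{ij}=0$. So the numbers $B_{ji}/Q_{ij}$, for $j\in N_H(i)$, sum to zero in pairs. There are at least three of them, so they all vanish. This contradicts $g\ne0$, and Lemma 1(i) applies. ∎

We now drop all restrictions on the graph, which is the setting of Dettmer et al. (2016). For a vector $b$ of subsidies, write $\theta+b=(h+b,J)$.

**Theorem 3.** *Consider all two-action games on $p$ players.*

(i) *If $2\le p\le4$, almost every game shares its steady state with infinitely many others.*

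(ii) *If $p\ge5$, almost every game shares its steady state with at most finitely many others.*

(iii) *If $p\ge5$, then for almost every $\theta$ and almost every known $b$, the pair $(\pi_\theta,\pi_{\theta+b})$ determines $\theta$.*

*Proof.* For (i), we have $p^2>2^p-1$. The analytic map $\theta\mapsto\pi_\theta$ has locally constant rank at almost every point. The fiber through such a point has positive dimension.

For (ii), take the game of Lemma 2(a). Suppose $\pi_\theta$ has derivative zero there in the direction $(\dot h,\dot J)$, and put $\alpha_i=\dot h_i+\sum_j\dot J_{ij}x_j$. Differentiating (1) gives $\sum_i\mathbb E[(1-f_i^2)\alpha_i\partial_i\varphi]=0$ for all $\varphi$. By Lemmas 1(ii) and 2, $\alpha=0$. So the differential is injective at this game.

The steady state is a rational map $\Psi$ of the $p^2$ variables $e^{2h_i},e^{2J_{ij}}$, regular on the positive orthant. Work on its complex domain, and let $Z$ be the proper subvariety on which its differential is not injective. The Zariski closure of $\Psi(Z)$ has dimension below $p^2$, whereas the image of $\Psi$ has dimension $p^2$. The preimage of this closure is therefore a proper subvariety, and meets the positive orthant in a null set. Any fiber outside it is an algebraic set of isolated points, and so is finite.

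For (iii), let $\theta'\ne\theta$ be one of the finitely many alternatives. Choose $i$ and a profile $\bar x$ with $f_i(\bar x)\ne f_i'(\bar x)$. Put $b_i=0$ and $b_j=s\bar x_j$ for $j\ne i$, and let $s\to\infty$. By (2), $\mathbb Ex_j\to\bar x_j$ for $j\ne i$ in both subsidized games. By (2) again, $\mathbb Ex_i$ tends to $f_i(\bar x)$ in one game and to $f_i'(\bar x)$ in the other. Hence the analytic function $b\mapsto\pi_{\theta+b}-\pi_{\theta'+b}$ vanishes only on a null set. A finite union of null sets is null. ∎

We turn to sample complexity. Fix $3\le d_0\le d$, $\beta>0$ and $\gamma\in(0,1]$. Let $\mathfrak G$ be the class of two-action games on some graph $G$, of girth at least five and with degrees in $[d_0,d]$, such that
$$|h_i|\le1,\qquad|J_{ij}|\le\beta,\qquad|J_{ij}+J_{ji}|\ge2\gamma\beta\ \text{ on every edge}.$$
For $\gamma\le1/2$, this allows one-way influences. The learner does not know $G$.

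Write $\lambda=d\beta$ and $N(i)=N_G(i)$, and let $W$ be the adjacency matrix of $G$. Let $\operatorname{osc}(\varphi)$ be the vector with entries $\max_x|\partial_l\varphi(x)|$. From now on, implied constants are absolute, and inequalities between arrays are entrywise.

The first lemma is a standard estimate for weakly interacting spin systems (Liggett, 1985, Chapter I), in the form we need. It does not use reversibility.

**Lemma 3 (Correlation decay).** *For a game in $\mathfrak G$ with $\lambda\le1/2$, all $\varphi,\psi$, and all $s\ge0$,*
$$\operatorname{osc}(e^{sL}\varphi)\le e^{-s(I-\beta W)}\operatorname{osc}(\varphi),\qquad\operatorname{Var}\varphi\le4\|\operatorname{osc}(\varphi)\|_2^2,$$
$$|\operatorname{Cov}(\varphi,\psi)|\le6\operatorname{osc}(\varphi)^\top(I+\beta W+\beta^2\mathbf 1\mathbf 1^\top)\operatorname{osc}(\psi).$$

The next lemma shows that covariances reveal the graph. It also shows that, up to $O(\lambda\beta)$, the expected logistic gradient on an edge is proportional to the asymmetry we want to learn. The gradient therefore cannot be treated as a small error. Below, $c_0$ and $c_1$ are sufficiently small absolute constants, and $K$ is a sufficiently large one.

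**Lemma 4 (Covariances and expected gradient).** *For a game in $\mathfrak G$ with $\lambda\le c_0\gamma^2$, we have $v_i\ge1/3$. Distinct nonadjacent players satisfy $|C_{ij}|\le6\beta^2\le\gamma\beta/50$. Adjacent players satisfy*
$$\gamma\beta/10\le|C_{ij}|\le7\beta,\qquad\nu_{ij}=\tfrac12v_iv_j(J_{ij}-J_{ji})+O(\lambda\beta).$$

Given $\varepsilon\in(0,\beta)$ and $\delta\in(0,1)$, set $T=\lceil\log_2(\beta/\varepsilon)\rceil$ and $\eta_0=c_1\gamma^2\beta$. For $1\le t\le T$, set
$$\varepsilon_t=2^{-t}\beta,\qquad\eta_t=c_1\gamma^2\beta\sqrt{d_0}\,\varepsilon_t,\qquad\delta_t=2^{t-T-2}\delta.$$
The first batch has size $\lceil K\eta_0^{-2}\log(p/\delta)\rceil$. Each batch in round $t$ has size $\lceil K\eta_t^{-2}\log(p/\delta_t)\rceil$, and the final batch has the size used in round $T$. In step 1, bisection to accuracy $\eta_t$ suffices. With these choices, each round halves the error bound.

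**Lemma 5 (Error of one correction).** *Under the hypotheses of Lemma 4, suppose that all entries of $\hat\mu$ and $\hat C$ are accurate within $\eta_0$, and that $\hat G=G$. Suppose that $D=J'-J$ satisfies $\|D\|_\infty\le2\varepsilon_t$ at the start of round $t$. With probability at least $1-\delta_t$, for all adjacent $i,j$,*
$$|h_j'-h_j|\le d\|D\|_\infty+\varepsilon_t,\qquad|\Delta_{ji}-D_{ji}|\le\varepsilon_t.$$

**Theorem 4.** *Let $d\beta\le c_0\gamma^2$. For every game in $\mathfrak G$, corrected logistic regression uses*
$$n=O\Big(\frac{\log(p/\delta)}{\gamma^4d_0\beta^2\varepsilon^2}\Big)$$
*samples and $O(np^2\log n)$ arithmetic operations. With probability at least $1-\delta$:*

(i) *$\hat G=G$, $\|\hat J-J\|_\infty\le\varepsilon$ and $\|\hat h-h\|_\infty\le2d\varepsilon$.*

(ii) *Every Nash equilibrium of the learned game is a $6d\varepsilon$-Nash equilibrium of the true game.*

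*Proof.* By Hoeffding's inequality, the first batch is accurate within $\eta_0\le\gamma\beta/100$, except with probability $\delta/4$. Lemma 4 then gives $\hat G=G$.

Initially $\|D\|_\infty\le\beta=2\varepsilon_1$. Projection onto $[-\beta,\beta]$ cannot increase an error. By induction and Lemma 5, $\|D\|_\infty\le\varepsilon_t$ after round $t$. One more application of the lemma bounds the error of $\hat h$. The total failure probability is at most $\delta/4+\sum_t\delta_t+\delta_T\le\delta$. This proves (i).

Every payoff is now accurate within $3d\varepsilon$, so every gain from deviation is accurate within $6d\varepsilon$. This gives (ii), as in Ghoshal and Honorio (2017).

The rounds use
$$O\Big(\eta_T^{-2}\sum_{t\le T}4^{t-T}\big(\log(p/\delta)+T-t\big)\Big)=O\big(\eta_T^{-2}\log(p/\delta)\big)$$
samples, and $\varepsilon_T>\varepsilon/2$. The first batch is no larger, since $d_0\varepsilon^2\le1$. Each sample costs $O(p^2)$ operations, together with $O(p\log n)$ for the bisections. ∎

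## 5 Necessary Conditions

We show that the rate in Theorem 4 cannot be improved. The hard games differ from a reciprocal game by a small antisymmetric change on one edge. The effects of the two endpoints on the steady state almost cancel. Define the minimax error
$$p_{\mathrm{err}}=\inf_{\hat J}\sup_{(h,J)\in\mathfrak G}\Pr\{\|\hat J-J\|_\infty>\varepsilon\}.$$

**Theorem 5.** *Let $\mathfrak G$ be nonempty, with $\gamma\le1/2$ and $d\beta\le1/2$, and let $\varepsilon\le\beta/6$. There is an absolute constant $c>0$ such that $p_{\mathrm{err}}\ge1/2$ whenever*
$$n\le\frac{c\log p}{d\beta^2\varepsilon^2}.$$
*This holds even if the graph is known.*

*Proof.* Fix an admissible graph, with edge set $E$. The girth and degree conditions give $p\ge10$ and $|E|\ge3p/2\ge15$. The base game has $h=0$ and $J=\beta W/2$. Expectations, $L^2$ norms, $f$ and $L$ refer to this game.

Put $\tau=3\varepsilon\le1/12$. For an edge $e=\{i,j\}$ with $i<j$, let game $e$ increase $J_{ij}$ by $\tau$ and decrease $J_{ji}$ by $\tau$. These games lie in $\mathfrak G$, and an estimate accurate within $\varepsilon$ identifies $e$.

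Game $e$ has generator $L+V$, where $V=g_i\partial_i+g_j\partial_j$ and $|g_i|,|g_j|\le\tau$. Let $1+\rho$ be the density of its steady state with respect to that of the base game. Applying (1) for game $e$ to $\varphi=\rho$, and using (5), gives
$$-\mathbb E[\rho L\rho]=\mathbb E[(\omega_i+\omega_j)\rho]+\mathbb E[\rho V\rho].$$
The base generator is self-adjoint. Lemma 3, applied to its nonconstant eigenfunctions, shows that its spectral gap is at least $1/2$. Since $\mathbb E\rho=0$, the left side is at least $\|\rho\|^2/2$.

Next, $\operatorname{Var}(\rho|x_{-i})=(1-f_i^2)(\partial_i\rho)^2$ and $|f_i|\le1/4$. So $\|\partial_i\rho\|^2\le\frac{16}{15}\|\rho\|^2$, and likewise for $j$. It follows that $|\mathbb E[\rho V\rho]|\le\|\rho\|^2/4$, and therefore
$$\|\rho\|\le4\|\omega_i+\omega_j\|.$$

The addition formula for $\tanh$ gives
$$\omega_i=\frac{x_j(x_i-f_i)\tanh\tau}{1+x_jf_i\tanh\tau}=x_ix_j\tanh\tau+O(\tau|f_i|).$$
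Similarly, $\omega_j=-x_ix_j\tanh\tau+O(\tau|f_j|)$. By sign symmetry $\mathbb Ef_i=0$, so Lemma 3 gives $\mathbb Ef_i^2\le4d\beta^2$, and likewise for $j$. Thus $\|\rho\|^2=O(d\beta^2\varepsilon^2)$. This chi-squared divergence bounds the Kullback–Leibler divergence from game $e$ to the base game.

Choose $e$ uniformly. The mutual information $\mathcal I$ between $e$ and the data is then $O(nd\beta^2\varepsilon^2)$. Fano's inequality (Yu, 1997) gives
$$p_{\mathrm{err}}\ge1-\frac{\mathcal I+\log2}{\log|E|},$$
which is at least $1/2$ for small $c$. ∎

**Remark 3.** Fix $\gamma\le1/2$ and the ratio $d/d_0$. For $d\beta\le c_0\gamma^2$ and $\varepsilon\le\beta/6$, the minimax sample complexity is $\Theta(\log p/(d\beta^2\varepsilon^2))$. Finding the graph takes only $O(\beta^{-2}\log p)$ samples. Estimating the directed couplings within $\beta/6$ takes $\Theta(d^{-1}\beta^{-4}\log p)$.

**Remark 4.** Theorem 4 fails for minimum degree two, by a known property of directed Ising chains (Godrèche and Bray, 2009). On a cycle, take $h=0$, $J_{i,i-1}=a+b$ and $J_{i,i+1}=a-b$. Relative to the reciprocal game with $b=0$, we have $\omega_i=\frac12\tanh(2b)(x_{i-1}x_i-x_ix_{i+1})$. These functions sum to zero, so by (5) the steady state does not depend on $b$.

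**Concluding Remarks.** For almost every game on almost every graph, snapshots determine who influences whom and how strongly. It remains to decide whether the finite ambiguity in Theorem 3 disappears for large $p$. It would also be useful to bound the singular value in Remark 2 for randomly perturbed games with strong couplings.

## Appendix A Detailed Proofs

*Proof of Lemma 1 (Rank criterion).* The function $\det(M_\theta^\top M_\theta)$ is real analytic on the subspace and is not identically zero. Its zero set is therefore null. If a game on $H$ with responses $\sigma'$ has steady state $\pi_\theta$, subtracting the two instances of (1) gives $M_\theta(\sigma'-\sigma)=0$. This proves (i).

In a reciprocal game, $\sigma^i$ is the conditional law of $x_i$ given $x_{-i}$. Conditioning on $x_{-i}$ gives (5). The function $\omega=\sum_i\omega_i$ lies in the span of $\Phi$. If $M_\theta g=0$, it is also orthogonal to that span. Hence $\mathbb E\omega^2=0$, and $\omega\equiv0$ because $\pi_\theta$ is positive. For two actions,
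$$\omega_i=\frac{x_ig_i}{1+x_if_i}=\frac{(x_i-f_i)g_i}{1-f_i^2}.\qquad∎$$

*Proof of Lemma 2 (Affine relations among residuals).* Put $z_i=(1+x_i)/2$ and $e_S=\prod_{l\in S}(1+z_l)$. The $e_S$ form a basis of the functions on the cube. For $\tau>0$, take all couplings on $G_0$ equal to $(\log2)/4$, and choose $h$ so that
$$\frac{1+f_i}{1-f_i}=\tau\,i\,e_{N_{G_0}(i)}.$$
The factor $i$ serves only to make the players distinct. As $\tau\to0$,
$$\tfrac12(x_i-f_i)=z_i-\tau\,i\,e_{N_{G_0}(i)}+o(\tau).$$

Suppose that for every $\tau$ there is a relation $\alpha^\tau$ of unit norm. Let $\alpha\ne0$ be its limit along a sequence $\tau\to0$. Then $\sum_iz_i\alpha_i=0$, and
$$F:=\sum_ii\,\alpha_ie_{N_{G_0}(i)}=\lim\tau^{-1}\sum_iz_i\alpha_i^\tau.$$
Hence $F$ is a linear combination of the monomials $z_i$ and of the monomials $z_iz_j$ for edges of $H$.

In case (a), the identity $\sum_iz_i\alpha_i=0$ gives $\alpha_i=\sum_jA_{ij}z_j$ with $A$ antisymmetric. Since $z_j(1+z_j)=2z_j$, the coefficient of $z^S$ in $F$ is
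$$2\sum_{i\notin S}i\sum_{j\in S}A_{ij}.$$
It vanishes for $|S|\ge3$. Taking $S=[p]\setminus\{k\}$ shows that every row of $A$ sums to zero. Taking $S=[p]\setminus\{k,l\}$, which has at least three elements, then gives $(l-k)A_{kl}=0$. Thus $\alpha=0$, a contradiction.

In case (b), every monomial of $F$ is supported on some $N_H(i)$, which contains no edge. So $F$ is linear, and lies in the span of the $e_S$ with $|S|\le1$. For any set $N$,
$$z_ke_N=\begin{cases}e_{N\cup\{k\}}-e_N,&k\notin N,\\2(e_N-e_{N\setminus\{k\}}),&k\in N.\end{cases}$$
Hence the $i$-th term of $F$ involves only those $e_S$ with $S$ within Hamming distance one of $N_{G_0}(i)$. By separation, these Hamming balls are disjoint from one another and from the ball around the empty set. Every term of $F$ therefore vanishes, and again $\alpha=0$. ∎

*Proof of Lemma 3 (Correlation decay).* Fix $l$, and let a bar denote the average over $x_l=\pm1$. The discrete product rule gives
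$$\partial_lL\varphi=\sum_{i\ne l}(\bar f_i-x_i)\partial_i\partial_l\varphi-\partial_l\varphi+\sum_{i\ne l}(\partial_lf_i)\,\overline{\partial_i\varphi}.$$
Since $|\bar f_i|\le1$, the first sum is a Markov generator applied to $\partial_l\varphi$. Its semigroup does not increase the supremum norm. Also, $|\partial_lf_i|\le\beta W_{il}$. Writing $\varphi_s=e^{sL}\varphi$, variation of constants gives
$$\operatorname{osc}(\varphi_s)\le e^{-s}\operatorname{osc}(\varphi)+\int_0^se^{-(s-u)}\beta W\operatorname{osc}(\varphi_u)\,du.$$
Iterating this inequality proves the first claim.

A direct calculation gives
$$L(\varphi\psi)-\varphi L\psi-\psi L\varphi=2\sum_i(1-x_if_i)\,\partial_i\varphi\,\partial_i\psi.$$
Differentiate $\mathbb E[\varphi_s\psi_s]$ in $s$, use (1), and integrate. This yields
$$\operatorname{Cov}(\varphi,\psi)=2\int_0^\infty\sum_i\mathbb E[(1-x_if_i)\,\partial_i\varphi_s\,\partial_i\psi_s]\,ds.$$
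By the first claim, the absolute value is at most $2\operatorname{osc}(\varphi)^\top\Gamma\operatorname{osc}(\psi)$, where $\Gamma=(I-\beta W)^{-1}$. The spectral norm and the column sums of $\Gamma$ are at most $1/(1-\lambda)\le2$. This gives the variance bound.

The girth condition implies $W^2\le dI+\mathbf 1\mathbf 1^\top$. Therefore
$$\Gamma=I+\beta W+\beta^2W^2\Gamma\le I+\beta W+d\beta^2\Gamma+2\beta^2\mathbf 1\mathbf 1^\top.$$
Since $d\beta^2\le1/4$, we obtain $\Gamma\le3(I+\beta W+\beta^2\mathbf 1\mathbf 1^\top)$. ∎

*Proof of Lemma 4 (Covariances and expected gradient).* The upper bounds on $|C_{ij}|$ follow from Lemma 3 when $c_0$ is small. By (2), $\mu_i=\mathbb Ef_i$ lies between $\tanh(h_i-\lambda)$ and $\tanh(h_i+\lambda)$. Thus $v_i=\operatorname{sech}^2h_i+O(\lambda)\ge1/3$. Moreover, $\partial_lf_i=J_{il}\zeta_{il}$, where
$$\zeta_{il}(x)=\frac12\int_{-1}^1\operatorname{sech}^2\Big(h_i+\sum_{k\ne l}J_{ik}x_k+J_{il}u\Big)du=v_i+O(\lambda).\tag{8}$$
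So the oscillation vector of $f_i-v_i\sum_lJ_{il}x_l$ is $O(\lambda\beta)$ on $N(i)$, and zero elsewhere.

Let $j\in N(i)$. No other member of $N(i)$ is adjacent to $j$, so Lemma 3 gives
$$\operatorname{Cov}(f_i,x_j)=v_iv_jJ_{ij}+O(d\beta^3)+O\big(\lambda\beta(1+d\beta^2)\big)=v_iv_jJ_{ij}+O(\lambda\beta).$$
By (2), $C_{ij}$ is half the sum of $\operatorname{Cov}(f_i,x_j)$ and $\operatorname{Cov}(f_j,x_i)$, and $\nu_{ij}$ is half their difference. This gives the formula for $\nu_{ij}$. It also gives $|C_{ij}|\ge\gamma\beta/9-O(\lambda\beta)\ge\gamma\beta/10$. ∎

*Proof of Lemma 5 (Error of one correction).* Write $\eta=\eta_t$ and $\|D\|=\|D\|_\infty$. Note that $\eta_0,\eta\le\beta\le1/d$ and $\eta\le c_1\varepsilon_t$. The implied constants below do not depend on $c_0$ or $c_1$.

*The intercepts.* The function
$$F(u)=\mathbb E\Big[\tanh\Big(u+\sum_lJ'_{jl}x_l\Big)-x_j\Big]$$
is increasing and 1-Lipschitz. By (2), it has a root $u^*$ within $d\|D\|\le\lambda$ of $h_j$. Its empirical version $\hat F$ is the derivative of the loss in step 1. On $[-2,2]$, the slope of $\hat F$ is at least $\operatorname{sech}^2(2+\lambda)$.

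By Hoeffding's inequality, $|\hat F(u^*)|\le\eta$ for all players, except with probability $\delta_t/2$. On this event $|h_j'-u^*|=O(\eta)$, so
$$|h_j'-h_j|\le d\|D\|+O(\eta),\qquad\mathbb Er_j=O(\eta).\tag{9}$$
This proves the first claim for small $c_1$. From now on, condition on intercepts satisfying (9).

*The mean of the correction.* Put $g_j=f_j'-f_j$, and define $\zeta'$ by the integral in (8) for $(h',J')$. Then
$$\partial_lg_j=D_{jl}\zeta_{jl}+J'_{jl}(\zeta'_{jl}-\zeta_{jl}),\qquad|\zeta'_{jl}-\zeta_{jl}|=O(d\|D\|+\eta).$$
Hence the oscillation vector of $g_j-v_j\sum_lD_{jl}x_l$ is $O(\lambda\|D\|+\beta\eta)$ on $N(j)$, and zero elsewhere.

Let $j,k$ be distinct neighbors of $i$. Then $k\notin N(j)$, and $i$ is the only member of $N(j)$ adjacent to $k$. Therefore
$$\sum_{l\in N(j)}(I+\beta W+\beta^2\mathbf 1\mathbf 1^\top)_{lk}\le2\beta,\qquad\sum_{l\in N(j)\setminus\{i\}}|C_{lk}|\le6\lambda\beta.$$
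Lemma 3 now gives
$$\operatorname{Cov}(x_k,g_j)=v_jD_{ji}C_{ik}+O(\lambda\beta\|D\|+\beta^2\eta).$$
By (2), $\mathbb ER_{jk}=\mathbb E[y_kg_j+y_jg_k]$. Also, $|\mathbb Ey_k|\le\eta_0$ and $\mathbb Eg_j=\mathbb Er_j=O(\eta)$. Replacing $v$ and $C$ by their estimates, we obtain
$$\mathbb ER_{jk}=\hat v_jD_{ji}\hat C_{ik}+\hat v_kD_{ki}\hat C_{ij}+O\big((\lambda\beta+\eta_0)\|D\|+(\beta^2+\eta_0)\eta\big).$$

Substitute this in (3). In each numerator, the main terms sum to $2\hat v_jD_{ji}\hat C_{ik}\hat C_{il}$, so together they contribute exactly $D_{ji}$. Put $B=1/(\gamma^2\beta)$. By Lemma 4, each of the $3q_i$ entries of $R$ in (3) has a coefficient of size $O(B/q_i)$. Hence
$$|\mathbb E\Delta_{ji}-D_{ji}|=O\big((c_0+c_1)\varepsilon_t\big).\tag{10}$$

*The fluctuation.* Denote these coefficients by $w_{jk},w_{jl},w_{kl}$. Then $\Delta_{ji}$ is the empirical mean of $Z=y_jU_1+r_jU_2+U_3$, where
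$$U_1=\sum_kw_{jk}r_k,\qquad U_2=\sum_kw_{jk}y_k,\qquad U_3=\sum_{\{k,l\}\in\mathcal P_{ji}}w_{kl}(y_kr_l+y_lr_k).$$
The first two sums run over the paired players. Clearly $|Z|=O(B)$.

The pairs are disjoint, so each of the three sums has oscillation vector at most $O(B/q_i)(I+\beta W)\mathbf 1_{N(i)}$. Since $q_i\ge d_i/4$, Lemma 3 bounds each of their variances by $O(B^2/d_0)$. Moreover, $\mathbb EU_1=O(B\eta)$ and $\mathbb EU_2=O(B\eta_0)$. Using $|y_j|,|r_j|\le2$, we get
$$\operatorname{Var}Z\le3\big(4\,\mathbb EU_1^2+4\,\mathbb EU_2^2+\operatorname{Var}U_3\big)=O(B^2/d_0).$$
Apply Bernstein's inequality, with a union bound over ordered edges. Except with probability $\delta_t/2$,
$$|\Delta_{ji}-\mathbb E\Delta_{ji}|=O\big(B\eta/\sqrt{d_0}+B\eta^2\big)=O(c_1\varepsilon_t).$$
Together with (10), this proves the second claim for small $c_0$ and $c_1$. ∎
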